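\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\nat}{\mathbb N}
\newcommand{\rat}{\mathbb Q}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\MinCycle}{\mathsf{MinCycle}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\B}{\mathcal B}

\begin{document}
\pagestyle{plain}

\title{On Memoryless Weighted Averages\\ in Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Chatterjee, Doyen and Singh proved that a weighted average payoff with bounded,
non-summable coefficients can have memoryless optimal strategies in games on
graphs only if it is equivalent to mean-payoff. We determine how far this
equivalence extends to finite turn-based stochastic games, in which the players
optimize the expected payoff. We consider all weighted averages that are
memoryless in deterministic games and agree with mean-payoff on ultimately
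periodic plays, and we show that they split into three classes. The first class
remains equivalent to mean-payoff. The second is memoryless too, but it gives a
different objective, which evaluates a recurrent Markov chain by its worst cycle.
In the third class both players need memory, and the minimizer needs infinite
memory in a fixed Markov decision process with one state and two actions. The
third class lies between the other two: for $\alpha>0$, the coefficients
$\exp(n/\ln^{\alpha}n)$ are memoryless in stochastic games if and only if
$\alpha\neq 1$. Bounded coefficients give only the first class, whereas all three
classes occur below every bound that tends to infinity.
\end{abstract}

\section{Introduction}

Stochastic games on graphs model a system that faces both an opponent and random
events. The owner of the current state selects an action, and the action draws an
outgoing edge at random. Edges carry rewards, and a payoff function turns the
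sequence of rewards into a number. Player~1 maximizes its expectation and player~2
minimizes it. Deterministic games and Markov decision processes (MDPs) are special
cases. In each of these models, the discounted sum and the mean-payoff admit
optimal strategies that are \emph{memoryless}, that is, that fix one action per
state~\cite{Sha53,LL69,EM79}.

Chatterjee, Doyen and Singh~\cite{CDS11} looked for further memoryless payoffs
among the \emph{weighted averages}
\[
\phi(w_0w_1\dots)=\liminf_{n\to\infty}\frac{\sum_{i<n}c_iw_i}{\sum_{i<n}c_i}.
\]
In deterministic games they found none, in two ranges of coefficients. A memoryless
weighted average with $\sum c_i$ convergent is a discounted sum. One with $(c_n)$
bounded and $\sum|c_i|=\infty$ agrees with mean-payoff on regular (ultimately
periodic) words.

Call a sequence $(c_n)$, bounded or not, \emph{mean-like} if its payoff is
memoryless in deterministic games and agrees with mean-payoff on regular words.
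All mean-like sequences give the same values and the same memoryless optimal
strategies in every deterministic game. It is tempting to regard them as different
notations for one objective. We show that this view fails once the game may toss
a coin. A convergence test on the coefficients (Definition~\ref{def:classes})
divides the mean-like sequences into three classes, for which we prove the
following in finite turn-based stochastic games.
\begin{enumerate}
\item For a \emph{diffuse} sequence, the values and the memoryless optimal
strategies are those of mean-payoff (Theorem~\ref{thm:diffuse}).

\item For a \emph{concentrated} sequence, both players again have memoryless
optimal strategies. Under memoryless strategies, however, the payoff is almost
surely the least mean of a cycle in the recurrent class that the play enters
(Theorem~\ref{thm:conc}). So the weighted averages do contain a memoryless
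objective that is neither a discounted sum nor mean-payoff.

\item Every other mean-like sequence is \emph{critical}. Consider the one-state
MDP in which player~2 may \emph{pass}, for reward $0$, or \emph{bet}, for reward
$-1$ or $2$ with equal probability. For every critical sequence, this MDP has an
optimal strategy but none with finite memory, even with randomization. In another
one-state MDP, which depends on the sequence, player~1 has no memoryless optimal
strategy (Theorem~\ref{thm:crit}).

\item Bounded mean-like sequences are diffuse, so the conclusion of~\cite{CDS11}
for bounded sequences extends to stochastic games. No weaker bound on the growth
will do: for every $g(n)\to\infty$ there are critical sequences and concentrated
sequences with $0\le c_n\le g(n)$ for large $n$ (Theorem~\ref{thm:growth}).
\end{enumerate}

The need for memory is not monotone in the growth of the coefficients. The
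sequences $c_n=\exp(n/\ln^\alpha n)$ are mean-like for all $\alpha>0$. They are
diffuse for $\alpha>1$, critical for $\alpha=1$, and concentrated for $\alpha<1$.
Informally, the average at time $n$ reads about the last $\ln^\alpha n$ rewards,
and the longest run of bad luck up to time $n$ has length of order $\ln n$. If
$\alpha>1$, such runs are too short to matter. If $\alpha<1$, they cover
everything that the average reads, and chance acts as an opponent of player~1.
If $\alpha=1$, typical and exceptional behavior both count, and they call for
different actions.

\smallskip
Several objectives are known to be memoryless in deterministic games but not in
MDPs. Examples are weak parity (an example of Horn, see~\cite{GZ16}) and the
threshold objective for discounted sums~\cite{BORV23}. These depend on finite
prefixes of the play, whereas all mean-like payoffs are prefix-independent. The
coefficients $\lambda^n$ with $\lambda>1$ need memory already in deterministic
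games~\cite{CDS11,DT21}. To pass from MDPs to two-player games in item~2, we use
the lifting theorem of Gimbert and Zielonka~\cite{GZ16,BORV23}.

When there are no players, the almost sure convergence of weighted averages is a
classical subject. The scale $c_n/d_n\approx 1/\ln\ln d_n$, where
$d_n=\sum_{i<n}c_i$, and the borderline sequence $\exp(n/\ln n)$ come from the
study of the strong law for random signs~\cite{Hil51,Tsu51,SZ54}; Azuma~\cite{Azu67}
treated martingale differences. Runs of logarithmic length are the subject of the
Erd\H{o}s--R\'enyi law~\cite{ER70}. We also borrow the separation of a sum into its
largest terms and a remainder, as in~\cite{MS90}, and Lorentz's condition of strong
regularity~\cite{Lor48}. Item~1 is an application of these ideas. Our main
contributions are the memoryless class beyond the threshold and the lower bounds,
which hold for every critical sequence, however irregular.

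\section{Definitions}

\noindent{\bf Stochastic game graphs.}
A \emph{game} consists of a finite directed graph $(Q,E)$, possibly with loops and
parallel edges, a partition $Q=Q_1\cup Q_2$, rewards $w:E\to\rat$, and a finite
nonempty set of \emph{actions} at each state. An action at $q$ is a probability
distribution on the edges leaving $q$. The \emph{edges of an action} are those in
its support. The game is \emph{deterministic} if each action has one edge. It is a
\emph{player-$i$ MDP} if the other player never has a choice. The \emph{mean} of a
cycle is its total reward divided by its length.

\smallskip\noindent{\bf Plays and strategies.}
At step $i\ge0$ the owner of the current state $q_i$ chooses an action, an edge is
drawn from it, and the play moves to the target $q_{i+1}$ of this edge. The reward
of the edge is $w_i$. A \emph{strategy} chooses actions, possibly at random, from
the history of states, actions and edges. It is \emph{pure} if it does not
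randomize, and \emph{memoryless} if it is pure and depends on the current state
only. A \emph{finite-memory} strategy has a finite set of memory states. It draws
the action according to the current state and memory, and it draws the next memory
according to the memory, the action and the edge taken.

A strategy of player~1 is \emph{optimal} for a payoff $\phi$ if, from every state,
it attains $\sup_\sigma\inf_\pi\Ex^{\sigma,\pi}[\phi(w_0w_1\dots)]$. The definition
for player~2 is dual. A \emph{saddle point} is a pair of strategies each of which
is a best response to the other from every state. Both are then optimal.

\smallskip\noindent{\bf Mean-like sequences.}
Let $(c_n)$ be a real sequence with $d_n=\sum_{i<n}c_i\ne0$ for all $n\ge1$. We
write $c(I)=\sum_{i\in I}c_i$ and
\[
A_n(w)=\frac1{d_n}\sum_{i<n}c_iw_i,\qquad \phi(w)=\liminf_{n\to\infty}A_n(w).
\]
Constant coefficients give the \emph{mean-payoff} function. The sequence is
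\emph{mean-like} if $\phi$ equals mean-payoff on regular words and both players
have memoryless optimal strategies in all deterministic games (played with pure
strategies, as in~\cite{CDS11}). It is \emph{smooth} if
\[
c_n\ge0\ \text{ for all }n,\qquad d_n\to\infty,\qquad
V_n:=\sum_{i<n}|c_{i+1}-c_i|=o(d_n).
\]
For a smooth sequence $\max_{i\le n}c_i\le c_0+V_n=o(d_n)$, and so
$d_{n+1}/d_n\to1$. Given $P\ge1$, the \emph{chunks} of length $P$ are the
intervals $[tP,(t+1)P)$ with $t\in\nat$, and $\bar c_i$ denotes the least
coefficient in the chunk that contains~$i$.

\begin{lemma}\label{lem:basic}
Let $(c_n)$ be smooth.
\begin{enumerate}
\item $A_n\big((h_i-h_{i+1})_{i\ge0}\big)\to0$ for every bounded sequence $(h_i)$.
In particular, deleting a finite prefix of a bounded sequence does not change its
payoff.
\item If a play eventually stays in a subgraph whose cycles all have mean at
least~$v$, then $\phi\ge v$. If they all have mean at most $v$, then $\phi\le v$.
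\item For fixed $P$ we have $\sum_{i<n}(c_i-\bar c_i)=o(d_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Summation by parts gives
\[
\sum_{i<n}c_i(h_i-h_{i+1})=c_0h_0-c_nh_n+\sum_{i<n}(c_{i+1}-c_i)h_{i+1}=o(d_n).
\]
Taking $h=w$ proves the claim on prefixes. For~2, let $h(q)$ be the least total of
$w-v$ along a finite, possibly empty, path from $q$ in the subgraph. Then
$w_i\ge v+h(q_i)-h(q_{i+1})$ for large $i$, and 1 applies. The other inequality is
symmetric. The sum in~3 is at most $PV_{n+P}$. \qed
\end{proof}

\begin{lemma}\label{lem:smooth}
Every smooth sequence is mean-like. If $(c_n)$ is mean-like, then $(|c_n|)$ is
smooth and defines the same payoff on bounded sequences of rewards.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:basic}(2), applied to lassos and to
the memoryless optimal strategies of mean-payoff games~\cite{EM79}.

Let $(c_n)$ be mean-like and put $D_n=\sum_{i<n}|c_i|$. If $w$ is regular, the
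hypothesis for $w$ and $-w$ shows that $A_n(w)$ converges to the mean-payoff
of~$w$. The word $10^\omega$ gives $|d_n|\to\infty$. In the game with one player-2
state and loops of reward $1$ and $-1$, no play has payoff below $-1$. Applying
this to the sequence of signs of the $c_i$ and to its opposite, we get
$D_n/|d_n|\to1$. The word $(1,-1)^\omega$ gives $\sum_{i<n}(-1)^ic_i=o(D_n)$. Hence
$c_n=o(D_{n+1})$, and so $c_n=o(|d_n|)$. The sign of $d_n$ is therefore eventually
constant, and after negating the sequence if necessary it is positive. Now
$\sum_{i<n}(|c_i|-c_i)=D_n-d_n=o(d_n)$, so $(|c_n|)$ defines the same payoff. We
may thus assume $c_n\ge0$.

Consider a player-2 state with two cycles, of rewards $(1,-1)$ and $(-1,1)$. Both
memoryless strategies have payoff $0$, so all plays have payoff at least $0$. At
each even time $i$, player~2 can take a cycle that contributes $-|c_{i+1}-c_i|$ to
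the weighted sum. Hence the terms of $V_n$ with even index sum to $o(d_n)$. For the
odd indices, put an initial edge of reward $0$ in front of the same graph. \qed
\end{proof}

\paragraph{Remark.}
Agreement with mean-payoff on regular words does not by itself make a sequence
mean-like. The sequence $2+\cos n$ has this property and is not smooth. For this
reason we refer only to the ``only if'' half of the theorem
in~\cite[Section~4.1]{CDS11}.

\smallskip\noindent{\bf Three classes of sequences.}
By Lemma~\ref{lem:smooth} we assume from now on that mean-like sequences are
smooth. For $j\ge1$ let $t_j$ be the least $n$ with $d_n\ge2^j$, so that
$d_{t_j}=(1+o(1))2^j$. For $0<\delta<1$ let
\[
K_j(\delta)=\min\{\,|I| : I\subseteq[0,t_j),\ c(I)\ge\delta2^j\,\}.
\]
This is the number of steps that one must control in order to control a
fraction~$\delta$ of the average at time $t_j$.

\begin{definition}\label{def:classes}
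Let $S(\delta,s)=\sum_{j\ge1}e^{-sK_j(\delta)}$ for $0<\delta<1$ and $s>0$. A
mean-like sequence is \emph{diffuse} if all these series converge,
\emph{concentrated} if they all diverge, and \emph{critical} otherwise.
\end{definition}

Given $j$ and $\delta$, sort the indices in $[0,t_j)$ by decreasing coefficient.
Call the first $K_j(\delta)-1$ of them \emph{heavy} and the others \emph{light}.
For large $j$ we have $d_{t_j}\le2^{j+1}$, and hence
\begin{equation}\label{eq:split}
c(\{i : i\text{ heavy}\})<\delta2^j,\qquad
c_i\le 2^{j+1}/K_j(\delta)\quad\text{for light } i.
\end{equation}

\smallskip\noindent{\bf Known results.}
We use two facts on martingales (see~\cite{Azu67,Wil91}). \emph{Azuma's inequality}
states that martingale differences $X_i$ with $|X_i|\le b_i$ satisfy
\[
\Pb\Big(\max_{n\le N}\Big|\sum_{i<n}X_i\Big|\ge x\Big)
\le2\exp\Big(-\frac{x^2}{2\sum_{i<N}b_i^2}\Big).
\]
The \emph{conditional Borel--Cantelli lemma} states that if $(\mathcal F_j)$ is a
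filtration, $E_j\in\mathcal F_j$, and $\sum_j\Pb(E_j\mid\mathcal F_{j-1})=\infty$
almost surely, then almost surely infinitely many $E_j$ occur.

A game is \emph{plain} if the edges of each action have equal rewards and distinct
targets. The next lemma is the lifting theorem of~\cite{GZ16}; it is also the case
of trivial memory in~\cite[Theorem~4.1]{BORV23}.

\begin{lemma}[\cite{GZ16,BORV23}]\label{lem:lift}
Let $\phi$ be a Borel payoff function that is bounded on the plays of each game.
If memoryless optimal strategies exist in all plain MDPs of either player, then
every plain game has a memoryless saddle point.
\end{lemma}

\section{Weighted Average with Diffuse Weights}

We first show that chance does not separate diffuse sequences from mean-payoff.

\begin{theorem}\label{thm:diffuse}
Let $(c_n)$ be a diffuse mean-like sequence. Every game has a memoryless saddle
point for $\phi$. The values and the memoryless optimal strategies are the same as
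for mean-payoff.
\end{theorem}

\begin{lemma}\label{lem:slln}
If $(c_n)$ is diffuse and $X=(X_i)$ is a uniformly bounded sequence of martingale
differences, then $A_n(X)\to0$ almost surely.
\end{lemma}

\begin{proof}
Assume $|X_i|\le1$ and fix $\delta$. By~\eqref{eq:split}, the squares of the light
coefficients in $[0,t_j)$ sum to at most $4^{j+1}/K_j(\delta)$. By Azuma's
inequality, the probability that some partial sum of the light terms $c_iX_i$
reaches $\delta2^j$ in absolute value is at most $2\exp(-\delta^2K_j(\delta)/8)$.
This is summable in $j$. The heavy terms contribute less than $\delta2^j$. So
almost surely, for large $j$ and $t_{j-1}<n\le t_j$, we have
$|A_n(X)|\le2\delta2^j/2^{j-1}=4\delta$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:diffuse}]
Fix a memoryless strategy $\sigma$ of player~1. In the resulting MDP let $g(q)$ be
the least gain (long-run expected average reward) from $q$. It is attained by a
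memoryless strategy, and there is $h:Q\to\mathbb R$ such that
\[
g(q)\le\Ex_a[g(q')],\qquad g(q)+h(q)\le\Ex_a[w(e)+h(q')]
\]
for each action $a$ of the MDP at $q$, where the edge $e$ is drawn from $a$ and has
target~$q'$ \cite[Sections~9.1 and~9.3]{Put94}. Under any strategy of player~2,
$g(q_i)$ is a bounded submartingale. It has a limit $g_\infty$, and
$\Ex[g_\infty]\ge g(q_0)$. Let $X_i$ be $w_i+h(q_{i+1})$ minus its expectation
given the history and the action at step $i$. Then
\[
w_i\ge g(q_i)+h(q_i)-h(q_{i+1})+X_i .
\]
Lemmas~\ref{lem:basic} and~\ref{lem:slln} give $\phi\ge g_\infty$ almost surely,
and so $\Ex[\phi]\ge g(q_0)$.

In the same way, against a memoryless strategy of player~2, the expectation of
$\limsup_nA_n$, and hence that of $\phi$, is at most the greatest gain. Applied to
a Markov chain, the two bounds show that $\Ex[\phi]$ is its gain. Thus every
memoryless strategy guarantees exactly as much for $\phi$ as for the gain. This
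holds in particular for mean-payoff, since the constant sequence is diffuse. The
gain has a memoryless saddle point~\cite{LL69}, and the theorem follows. \qed
\end{proof}

\section{Weighted Average with Concentrated Weights}

For a play, let $\MinCycle$ be the least mean of a cycle formed by edges that the
play takes infinitely often. By Lemma~\ref{lem:basic}, every play satisfies
$\phi\ge\MinCycle$.

\begin{theorem}\label{thm:conc}
Let $(c_n)$ be a concentrated mean-like sequence. Every game has a memoryless
saddle point for $\phi$. Under every pair of memoryless strategies,
$\phi=\MinCycle$ almost surely.
\end{theorem}

The lemmas of this section assume that $(c_n)$ is concentrated. Let $\Inf$ be the
set of actions played infinitely often. The first lemma says that chance hurts
player~1 at least as much as any memoryless opponent who chooses the edges.

\begin{lemma}\label{lem:adv}
Let $C$ be a set of actions, and select an edge of each action in $C$. Suppose
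that every cycle of selected edges has mean at most $v$. Then under all strategies,
almost surely, $\Inf\subseteq C$ implies $\phi\le v$.
\end{lemma}

\begin{proof}
Subtract $v$ from the rewards, so that $v=0$, and let $W$ bound their absolute
values. Removing cycles shows that a path of selected edges has total reward at
most $|Q|W$. Call a step \emph{obedient} if its action is outside $C$ or if it
follows the selected edge of its action. There is $p\in(0,1)$ such that each step
is obedient with probability at least $p$, whatever the history.

Fix $P,r\ge1$ and put $\delta=1-2^{-r}$. Let $I_j$ be a set that attains
$K_j(\delta)$. For $j>r$, let $U_j$ be the union of the chunks of length $P$ that
meet $I_j$ and are contained in $[t_{j-r},t_j)$. Then $|U_j|\le PK_j(\delta)$. An
index in $[0,t_j)\setminus U_j$ lies outside $I_j$, or before $t_{j-r}$, or in one
of two boundary chunks. Therefore
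\begin{equation}\label{eq:cover}
c\big([0,t_j)\setminus U_j\big)\le(2^{1-r}+o(1))\,2^j .
\end{equation}
Let $E_j$ be the event that all steps in $U_j$ are obedient. It is determined at
time $t_j$. Given the history up to time $t_{j-r}$, its probability is at least
$p^{PK_j(\delta)}$. The sum of these bounds diverges, so it diverges along some
residue class modulo~$r$. By the conditional Borel--Cantelli lemma along this
class, almost surely infinitely many $E_j$ occur.

Suppose that $\Inf\subseteq C$, that $j$ is large and that $E_j$ occurs. Each chunk
of $U_j$ then has total reward at most $|Q|W$, so that
$\sum_{i\in U_j}\bar c_iw_i\le|Q|Wd_{t_j}/P$. With Lemma~\ref{lem:basic}(3)
and~\eqref{eq:cover} we obtain
\[
A_{t_j}(w)\le|Q|W/P+2^{1-r}W+o(1).
\]
It remains to let $P$ and $r$ tend to infinity. \qed
\end{proof}

\begin{corollary}\label{cor:chain}
Under a pair of memoryless strategies, $\phi=\MinCycle$ almost surely.
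\end{corollary}

\begin{proof}
Almost surely the play enters a recurrent class of the induced Markov chain and
takes all edges of that class infinitely often. In each class, take a simple cycle
of least mean and select its edges. At every other state of the class, select an
edge that decreases the distance to this cycle. The selected edges form no other
simple cycle, so Lemma~\ref{lem:adv} gives $\phi\le\MinCycle$. \qed
\end{proof}

An \emph{end component} is a nonempty set $C$ of actions whose edges form a
strongly connected graph. The states of this graph are the \emph{states of $C$}.
Distinct maximal end components have no state in common, and under all strategies
$\Inf$ is almost surely an end component~\cite{dA97}.

\begin{lemma}\label{lem:ec}
For each end component $C$ of an MDP of either player, there is a number $v(C)$
with the following properties.
\begin{enumerate}
\item Under every strategy, almost surely, $\Inf\subseteq C$ implies that $\phi$ is
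no better than $v(C)$ for that player.
\item There is a memoryless strategy $\sigma_C$, using actions of $C$ only, under
which $\phi=v(C)$ almost surely from every state of $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
To \emph{approach} a nonempty set $X$ of states of $C$ means to play, at each state
of $C$ outside $X$, a fixed action of $C$ that has an edge decreasing the distance
to~$X$ in the graph of $C$. Doing so reaches $X$ almost surely.

For player~2, let $v(C)$ be the least mean of a cycle of $C$. Property~1 follows
from Lemma~\ref{lem:basic}(2). Take a simple cycle of mean $v(C)$. At each of its
states let $\sigma_C$ play an action of $C$ that contains the next edge of the
cycle, and elsewhere let it approach the cycle. The induced chain has one recurrent
class, which contains the cycle. Corollary~\ref{cor:chain} gives property~2.

For player~1, consider the deterministic mean-payoff game in which player~1 chooses
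an action of $C$ and an opponent then chooses one of its edges. Let $v(C)$ be the
largest value of a state of $C$ in this game, attained at $q^*$. Both sides have
memoryless strategies that are optimal from all states~\cite{EM79,LL69}. That of
the opponent selects an edge of each action so that every cycle has mean at most
$v(C)$. Lemma~\ref{lem:adv} gives property~1. Let $\sigma$ be that of player~1, and
let $X$ be the set of states reachable from $q^*$ under $\sigma$. Under $\sigma$,
all cycles in $X$ have mean at least $v(C)$. Let $\sigma_C$ follow $\sigma$ on $X$
and approach $X$ elsewhere. Then $\phi\ge v(C)$ almost surely by
Lemma~\ref{lem:basic}(2), and property~1 gives equality. \qed
\end{proof}

\begin{lemma}\label{lem:mdp}
Every MDP of either player has a memoryless optimal strategy.
\end{lemma}

\begin{proof}
Define new rewards: an edge gets $v(C)$ if its source is a state of a maximal end
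component $C$, and $0$ otherwise. The gain of a strategy for these rewards is the
expectation of $v(C)$, where $C$ is the maximal end component that contains $\Inf$.
Let $g$ be the optimal gain, attained by a memoryless strategy
$\sigma$~\cite{Put94}. By Lemma~\ref{lem:ec}(1), no strategy has an expected
payoff $\Ex[\phi]$ better than $g$.

The function $g$ is constant on each end component, since the player can move
almost surely between any two of its states. Call a maximal end component $C$
\emph{final} if it contains a recurrent class of $\sigma$. On such a component
$g=v(C)$. Under $\sigma$, the first time $T$ at which the play visits a final
component is almost surely finite, and $g(q_0)=\Ex[g(q_T)]$. Now play $\sigma_C$ on
each final component $C$, and $\sigma$ elsewhere. This memoryless strategy agrees
with $\sigma$ before time $T$ and gives $\phi=g(q_T)$ almost surely. It is
therefore optimal. \qed
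\end{proof}

\begin{proof}[of Theorem~\ref{thm:conc}]
The second claim is Corollary~\ref{cor:chain}. For plain games, the first claim
follows from Lemmas~\ref{lem:mdp} and~\ref{lem:lift}.

Given any game, split each edge $e$ by a new state into two edges of rewards $0$
and $2w(e)$. The new game is plain, and it has the same strategies and the same
memoryless strategies. Use the smooth sequence
$c'=(c_0/2,c_0/2,c_1/2,c_1/2,\dots)$ in it. Corresponding plays satisfy
$A'_{2n}=A_n$ and $A'_{2n+1}-A'_{2n}\to0$, so they have equal payoffs. Moreover
$t'_j\in\{2t_j-1,2t_j\}$, and hence $K'_j(\delta)\le2K_j(\delta')$ for
$\delta<\delta'<1$ and large $j$. So $c'$ is concentrated, and the plain case
applies. \qed
\end{proof}

\section{Weighted Average with Critical Weights}

Let $\B$ be the player-2 MDP with one state and two actions. The action
\emph{pass} has a single loop, of reward $0$. The action \emph{bet} has two loops
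of probability $1/2$, with rewards $-1$ and~$2$. For diffuse sequences it is
optimal always to pass, and for concentrated sequences it is optimal always to bet.
The main result of this section covers all remaining sequences.

\begin{theorem}\label{thm:crit}
Let $(c_n)$ be a critical mean-like sequence.
\begin{enumerate}
\item Player~2 has an optimal strategy in $\B$, but no finite-memory strategy is
optimal, even with randomized actions and updates.
\item There is a player-1 MDP with one state in which every memoryless strategy has
expected payoff at most $0$, while the value is positive.
\end{enumerate}
\end{theorem}

We begin with one lemma for each half of the hypothesis. A sequence that is not
diffuse puts a fixed fraction of its weight on steps where extreme luck recurs. A
sequence that is not concentrated puts a fixed fraction on steps where it is rare.
Throughout, $\xi=(\xi_i)$ is a sequence of independent uniform signs $\pm1$.

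\begin{lemma}\label{lem:luck}
If $(c_n)$ is not diffuse, there are $H\subseteq\nat$ and $\kappa>0$ such that the
following holds almost surely. Every $w\in[-1,2]^\nat$ that is $0$ outside $H$ and
is $-1$ on $\{i\in H:\xi_i=-1\}$ satisfies $\phi(w)\le-\kappa$. Moreover
$\Ex[\phi(\xi)]\le-\kappa$.
\end{lemma}

\begin{proof}
Let $S(\delta_0,s)=\infty$. Keeping the largest coefficients of an optimal set
shows that $K_j(\delta_0/N)\le\lceil K_j(\delta_0)/N\rceil$. Take an integer
$N\ge(\ln2)/s$ and put $\delta=\delta_0/N$. Then $\sum_j2^{-K_j(\delta)}=\infty$.
Choose $r$ with $2^{-r}\le\delta/6$, and a residue class $J$ modulo $r$ along which
this series diverges. For $j\in J$ with $j>r$, let $I_j$ attain $K_j(\delta)$ and
put $H_j=I_j\cap[t_{j-r},t_j)$. These sets are disjoint. Let $H$ be their union.

By the second Borel--Cantelli lemma, almost surely $\xi=-1$ on all of $H_j$ for
infinitely many $j\in J$. For these $j$,
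\[
\sum_{i<t_j}c_iw_i\le2d_{t_{j-r}}-c(H_j)\le3d_{t_{j-r}}-\delta2^j
\le(-\delta/2+o(1))\,2^j .
\]
So we can take $\kappa=\delta/2$. Finally, let $\xi'$ be $\xi$ with the signs
outside $H$ reversed. It has the same law as $\xi$, and superadditivity of
$\liminf$ gives $\phi(\xi)+\phi(\xi')\le2\phi\big((\xi+\xi')/2\big)\le-2\kappa$
almost surely. \qed
\end{proof}

\begin{lemma}\label{lem:light}
If $(c_n)$ is not concentrated, there are $R\ge2$, $\eta>0$, $s>0$, times $T_j$
with $d_{T_j}=(1+o(1))R^j$, and integers $k_j\ge1$ with $\sum_je^{-sk_j}<\infty$,
such that the following holds. For every $P$ and all large $j$, there is a union
$L_j\subseteq[T_{j-1},T_j)$ of chunks of length $P$ with
\[
\sum_{i\in L_j}\bar c_i\ge\eta R^j,\qquad
\sum_{i\in L_j}\bar c_i^{\,2}\le4R^{2j}/k_j .
\]
\end{lemma}

\begin{proof}
Let $S(\delta,s)<\infty$ and $\eta=(1-\delta)/2$. Take $R=2^r\ge2/\eta$,
$T_j=t_{rj}$ and $k_j=K_{rj}(\delta)$. Let $L_j$ be the union of the chunks that
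are contained in $[T_{j-1},T_j)$ and contain a light index of $[0,T_j)$.
By~\eqref{eq:split} the light indices have weight at least $2\eta R^j$. Those
before $T_{j-1}$ have weight at most $(\eta/2+o(1))R^j$. We lose a further $o(R^j)$
in the two boundary chunks and in passing from $c$ to $\bar c$. This proves the
first inequality. For the second, \eqref{eq:split} gives $\bar c_i\le2R^j/k_j$ on
$L_j$, and $\sum_{i\in L_j}\bar c_i\le2R^j$. \qed
\end{proof}

A deviation on $L_j$ will have probability $O(e^{-\gamma k_j})$, where $\gamma$ may
be much smaller than $s$. Deviations may then occur infinitely often, but the next
lemma shows that they do not cluster.

\begin{lemma}\label{lem:sparse}
Let $(\mathcal F_u)$ be a filtration and $E_u\in\mathcal F_u$. Suppose that
$\Pb(E_u\mid\mathcal F_{u-1})\le p_u$ for constants $p_u$ with $\sum_up_u^m<\infty$,
where $m\ge1$ is an integer. Then almost surely, for every $D$, only finitely many
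intervals of $D$ consecutive indices contain $m$ indices $u$ for which $E_u$ occurs.
\end{lemma}

\begin{proof}
Fix $0\le a_1<\dots<a_m<D$. The probability that $E_{u+a_1},\dots,E_{u+a_m}$ all
occur is at most $\prod_lp_{u+a_l}\le\sum_lp_{u+a_l}^m$. This is summable in $u$,
and the first Borel--Cantelli lemma applies. \qed
\end{proof}

\subsection{Infinite memory for player 2}

A finite-memory strategy that keeps betting must also bet on the sets $L_j$, where
this typically raises the average. We improve it by cancelling these bets on an
arithmetic progression of indices $j$. The comparison is made play by play, so we
do not need to know the payoff of either strategy.

\begin{proof}[of Theorem~\ref{thm:crit}, part 1]
Let $\pi$ be a finite-memory strategy. The pairs (memory, last edge) form a finite
Markov chain. Since $\phi$ is prefix-independent, the expected payoff of $\pi$ is a
convex combination of the expected payoffs from the recurrent states of this chain.
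It therefore suffices to improve strictly on $\pi$ when the chain starts in a fixed
recurrent state. If $\pi$ never bets from this state, its payoff is $0$, and by
Lemma~\ref{lem:luck} it is better to bet exactly on $H$.

Otherwise, by irreducibility, there are $P\ge1$ and $\beta>0$ such that, after
every history, $\pi$ bets within the next $P$ steps with probability at least
$2\beta$. A bet has expected reward $1/2$. So the total reward of a chunk of length
$P$ lies in $[-P,2P]$ and has conditional expectation at least $\beta$. Apply
Lemma~\ref{lem:light} with this $P$. Let $w$ be the sequence of rewards under
$\pi$, and put
\[
Z_j=\sum_{i\in L_j}\bar c_iw_i,\qquad\theta=\frac{\beta\eta}{2P}.
\]
Write $Z_j$ as a sum over chunks. The conditional expectations of its terms add up
to at least $2\theta R^j$. The centered terms are martingale differences, and the
one for the chunk of $i$ is bounded by $3P\bar c_i$. The squares of these bounds
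sum to at most $36PR^{2j}/k_j$. By Azuma's inequality,
\[
\Pb\big(Z_j<\theta R^j\bigm|\text{history up to time }T_{j-1}\big)
\le2\exp\Big(-\frac{\theta^2k_j}{72P}\Big).
\]
Choose an integer $m\ge72Ps/\theta^2$. By Lemma~\ref{lem:sparse}, almost surely,
\begin{equation}\label{eq:good}
\text{for all large $J$ there is $j\in(J-m,J]$ with }Z_j\ge\theta R^j.
\end{equation}

Choose $M>m$ with $2R^{-M}\le\theta/4$. For each residue $\nu$ modulo $M$ we define
a strategy $\pi_\nu$ that runs a simulation of $\pi$. At the steps in the sets
$L_j$ with $j\equiv\nu$, it passes, and it gives the simulation a privately drawn
outcome of the action that $\pi$ asks for. At all other steps it plays that action
and reports the true outcome. We can realize all these strategies on one
probability space, so that the rewards $w^\nu$ of $\pi_\nu$ are obtained from $w$
by writing $0$ on the sets $L_j$ with $j\equiv\nu$.

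Let $T_J<n\le T_{J+1}$ with $J$ large. Take $j$ as in~\eqref{eq:good}, and let
$\nu$ be its residue. Since $j+M\ge J+2$, the sequences $w$ and $w^\nu$ differ
before time $n$ only on $L_j$ and before time $T_{j-M}$. All rewards are at least
$-1$, so Lemma~\ref{lem:basic}(3) gives
\[
\sum_{i<n}c_i(w_i-w^\nu_i)\ \ge\ Z_j-o(R^j)-2R^{j-M}\ \ge\ \theta R^j/2 .
\]
Also $d_n\le2R^{J+1}\le2R^{j+m}$. With $\varepsilon=\theta/(4R^m)$, we get
$\min_\nu A_n(w^\nu)\le A_n(w)-\varepsilon$ for all large $n$. As there are
finitely many residues,
\[
\min_\nu\phi(w^\nu)\le\phi(w)-\varepsilon\qquad\text{almost surely.}
\]
The variables $\phi(w)$ and $\phi(w^\nu)$ are measurable for the tail
$\sigma$-field of the chain. For a finite irreducible chain with a fixed initial
state, this $\sigma$-field is trivial~\cite{BF64}. So all these variables are
almost surely constant, and one $\pi_\nu$ improves on $\pi$ by $\varepsilon$. By
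Fubini's theorem its private random choices can be fixed, which gives a pure
strategy that does at least as well. Hence $\pi$ is not optimal.

It remains to construct an optimal strategy. Let $v$ be the value of $\B$. For each
$k\ge1$, some strategy gives positive probability to the event $\phi<v+1/k$. By
L\'evy's zero-one law, this event has conditional probability above $1-2^{-k}$
after some finite history. Let $\pi^k$ be the continuation of the strategy after
that history. By prefix-independence, the same bound holds when $\pi^k$ is started
after any history. We can thus choose $0=n_1<n_2<\cdots$ so that playing $\pi^k$
from time $n_k$ to time $n_{k+1}$ gives $A_n<v+1/k$ for some
$n\in(n_k,n_{k+1}]$ with probability above $1-2^{-k}$. By the first Borel--Cantelli
lemma, the resulting strategy has $\phi\le v$ almost surely. \qed
\end{proof}

\subsection{Memory for player 1}

We offer player~1 a slightly favorable bet at several stakes. No constant stake
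gives a positive payoff, because of the bad runs of Lemma~\ref{lem:luck}. In the
spirit of proportional betting~\cite{Kel56}, player~1 can nevertheless stay ahead by
lowering the stake after losses. Lemma~\ref{lem:sparse} shows that finitely many
stakes are enough.

\begin{proof}[of Theorem~\ref{thm:crit}, part 2]
Take $\kappa$ from Lemma~\ref{lem:luck}, and rationals $\mu\in(0,\kappa)$ and
$\rho>1$ with $\rho^2\le1+\mu/4$. The MDP has one action for each \emph{stake}
$b\in\{0,1,\rho^{-1},\dots,\rho^{-\Lambda}\}$, where $\Lambda$ is fixed below.
Played at step $i$, this action yields the reward $b(\mu+\xi_i)$. A memoryless
strategy has expected payoff $b(\mu+\Ex[\phi(\xi)])\le0$.

\emph{Rounds.} Apply Lemma~\ref{lem:light} with $P=1$, and choose $N$ so that
$\lambda=R^{1/N}<\rho$. For large $j$, cut $N$ successive subsets $J_u$ out of
$L_j$, in the order of time and indexed by $N(j-1)<u\le Nj$, with weights
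\[
x_u=c(J_u)=(1+o(1))\,\frac{\eta}{2N}\,\lambda^u .
\]
This is possible since $c(L_j)\ge\eta R^j$ and each coefficient in $L_j$ is
$o(R^j)$. We call $J_u$ \emph{round} $u$. The round \emph{succeeds} if
$\sum_{i\in J_u}c_i(\mu+\xi_i)\ge\mu x_u/2$, and it \emph{fails} otherwise. The
rounds are independent. Since $x_u$ is of order $R^j$, Azuma's inequality bounds
the probability of failure by $2e^{-\gamma k_j}$ for a constant $\gamma>0$. Take an
integer $m\ge s/\gamma$. By Lemma~\ref{lem:sparse}, almost surely,
\begin{equation}\label{eq:few}
\text{for every $D$, eventually any $D$ consecutive rounds have fewer than $m$ failures.}
\end{equation}

\emph{The strategy.} Choose an integer $h$ with $\rho^{1-h}\le1/2$, and put
$\Lambda=mh$. Player~1 stakes $0$ outside the rounds and $\rho^{-\ell_u}$ during
round $u$. The \emph{level} $\ell_u$ starts at $0$. After a success,
$\ell_{u+1}=\max(\ell_u-1,0)$. After a failure,
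$\ell_{u+1}=\min(\ell_u+h,\Lambda)$.

Fix a play that satisfies~\eqref{eq:few}. Eventually any $m(\Lambda+1)$ consecutive
rounds contain $\Lambda$ consecutive successes, which bring the level to $0$.
By~\eqref{eq:few} again, eventually fewer than $m$ failures occur between two
visits to level $0$. So for large $u$, a failure raises the level by exactly $h$.

\emph{The invariant.} Let $B_u=\rho^{-\ell_u}x_u$, and let $\Gamma_u$ be the sum of
the terms $c_iw_i$ before round $u$. During round $u$ this sum drops by at most
$B_u$. We claim that $\Gamma_u\ge2B_u$ for all large $u$. For large $u$ we have
$x_{u+1}\le\rho x_u$, and the inequality passes from $u$ to $u+1$:
\begin{align*}
\Gamma_{u+1}&\ge(2+\mu/2)B_u\ge2\rho^2B_u\ge2B_{u+1}&&\text{after a success,}\\
\Gamma_{u+1}&\ge B_u\ge2\rho^{1-h}B_u\ge2B_{u+1}&&\text{after a failure.}
\end{align*}
It remains to find arbitrarily large $u$ for which it holds. By~\eqref{eq:few}
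there are arbitrarily late and arbitrarily long runs $u_0,\dots,u-1$ of successes.
The level is $0$ from round $u_0+\Lambda$ to the end of such a run, so
\[
\Gamma_u\ge\frac\mu2\sum_{u_0+\Lambda\le u'<u}x_{u'}-\sum_{u'<u_0}x_{u'} .
\]
As $u_0$ and $u-u_0$ tend to infinity, the right-hand side divided by $x_u$ tends
to $\mu/(2(\lambda-1))$. This exceeds $4$, because $\lambda-1<\rho-1\le\mu/8$.
Since $B_u\le x_u$, the claim follows.

From the end of round $u-1$ to the end of round $u$, the weighted sum of the
rewards is therefore at least $B_u\ge\rho^{-\Lambda}x_u$, while $d_n=O(x_u)$. So
$\phi$ is almost surely at least a positive constant. \qed
\end{proof}

Together, the three theorems reduce the existence of memoryless optimal strategies
to a test on one MDP, or on one coin.

\begin{corollary}\label{cor:main}
For a mean-like sequence the following are equivalent.
\begin{enumerate}
\item The sequence is diffuse or concentrated.
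\item Both players have memoryless optimal strategies in all games.
\item Player~1 has a memoryless optimal strategy in all one-state player-1 MDPs.
\item Player~2 has a finite-memory optimal strategy in $\B$.
\item $\Ex[\phi(\xi)]\in\{0,-1\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:diffuse} and~\ref{thm:conc}, statement~1 implies the others.
Let the sequence be critical. Statements 2, 3 and~4 fail by Theorem~\ref{thm:crit},
and $\Ex[\phi(\xi)]<0$ by Lemma~\ref{lem:luck}. Apply Lemma~\ref{lem:light} with
$P=1$. As for~\eqref{eq:good}, there is $m$ such that almost surely, for all large
$J$, some $j\in(J-m,J]$ satisfies $\sum_{i\in L_j}c_i(1+\xi_i)\ge\eta R^j/2$. All
terms $c_i(1+\xi_i)$ are nonnegative, so $1+\phi(\xi)\ge\eta/(4R^m)$. Thus
statement~5 fails as well. \qed
\end{proof}

\section{Bounded and Unbounded Sequences}

We now place the three classes on the scale of growth.

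\begin{theorem}\label{thm:growth}
The following statements hold.
\begin{enumerate}
\item Every bounded mean-like sequence is diffuse.
\item Let $\alpha>0$, $c_0=c_1=1$ and $c_n=\exp(n/\ln^\alpha n)$ for $n\ge2$. This
sequence is mean-like. It is diffuse if $\alpha>1$, critical if $\alpha=1$, and
concentrated if $\alpha<1$. The same holds for $(\lceil c_n\rceil)$.
\item For every function $g$ with $g(n)\to\infty$, each of the three classes
contains an integer sequence with $0\le c_n\le g(n)$ for all large $n$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:test}
Let $(c_n)$ be smooth, and put $\gamma_n=c_n\ln\ln d_n/d_n$ for large $n$. The
sequence is diffuse if $\gamma_n\to0$, concentrated if $\gamma_n\to\infty$, and
critical if $0<\liminf\gamma_n\le\limsup\gamma_n<\infty$.
\end{lemma}

\begin{proof}
Let $\gamma>0$, and suppose first that $\gamma_n\le\gamma$ for large $n$. The
function $x/\ln\ln x$ is eventually increasing and unbounded. So for large $j$, all
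coefficients before $t_j$ are at most $2\gamma2^j/\ln j$. Then
$K_j(\delta)\ge\delta\ln j/(2\gamma)$, and $S(\delta,s)$ converges whenever
$s\delta>2\gamma$.

Suppose next that $\gamma_n\ge\gamma$ for large $n$, and take $r$ with
$2^{-r}<1-\delta$. For large $j$ the interval $[t_{j-r},t_j)$ has weight between
$\delta2^j$ and $2^{j+1}$, and each of its coefficients is at least
$\gamma2^{j-r}/\ln j$. Then $K_j(\delta)\le2^{r+1}\ln j/\gamma$, and $S(\delta,s)$
diverges whenever $2^{r+1}s\le\gamma$. The three claims follow from these two
estimates. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:growth}]
In part~1 we have $d_n\to\infty$, so $\gamma_n\to0$.

For part~2, let $f(x)=\exp(x/\ln^\alpha x)$. This function is eventually
increasing, $f(x+1)/f(x)\to1$, and the derivative of $f(x)\ln^\alpha x$ is
$(1+o(1))f(x)$. Hence $d_n\sim c_n\ln^\alpha n$, with or without rounding. It
follows that $V_n=c_n+O(1)=o(d_n)$, so the sequence is smooth. Moreover
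$\ln\ln d_n\sim\ln n$, so $\gamma_n\sim\ln^{1-\alpha}n$, and Lemma~\ref{lem:test}
applies.

For part~3, take an integer sequence of the required class from part~2. For each
large $j$, insert a run of zeros just before the term $c_{t_j}$. Make the run so
long that, from its end on, $g$ exceeds $\max\{c_i:i<t_{j+1}\}$. The new sequence
is eventually bounded by $g$, and it has the same numbers $K_j(\delta)$. The run
with index $j$ adds at most $c_{t_j-1}+c_{t_j}=o(2^j)$ to the variation. So as long
as the new partial sum lies in $[2^j,2^{j+1})$, the new variation is at most
$V_{t_{j+1}}+\sum_{l\le j+1}o(2^l)=o(2^j)$. The new sequence is therefore smooth,
and it belongs to the same class. \qed
\end{proof}

\smallskip\noindent{\em Open question.}
For player~1, our lower bound excludes memoryless strategies only. Does every
critical sequence admit an MDP in which player~1 needs infinite memory to play
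optimally?

\end{document}
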